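\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits of Dynamic Borrowing from External Data\\ under Wasserstein Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general-purpose method for borrowing external controls should fit one control distribution that serves every endpoint, without being told how far the external population has drifted.
We determine how well this can be done.
Suppose that $n$ concurrent and $m\ge n$ external controls have densities on $[0,1]^d$ that are bounded above and below and lie within $p$-Wasserstein distance $\rho$.
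For each bounded endpoint we find the optimal error margin, and we show that an estimator built for that endpoint loses at most a factor of order $\sqrt{\log\log(m/n)}$ when $\rho$ is unknown.
Our main theorem gives the smallest factor that a single fitted distribution must lose on some endpoint.
It is sharp up to constants for all sample sizes, all $1\le p\le2$ and every range of radii, and its lower bound applies to every prior.
With ample data and $p=1$, the factor is $(\rho\sqrt n)^{-d/(d+6)}$ when the radius is known and $(\rho\sqrt n)^{-d/(d+4)}$ when larger drifts must also be handled.
When nothing is known about the radius, it is of the same order as for discarding the external data.
At a known radius the factor is bounded if and only if $p=2$, and for that case we construct a conjugate prior that is rate-optimal for all endpoints.
\end{abstract}

\noindent\textbf{Keywords}: Clinical trials; Dynamic borrowing; Hybrid control; Minimax adaptation; Plug-in property; Wasserstein ball.

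\section{Introduction}

External controls are attractive when few patients can be randomized to control.
They also carry a risk of bias, and a test that must keep its level under arbitrary drift typically gains no power from them \citep{kopp}.
\citet{bond} therefore restrict the drift to a Wasserstein ball.
Their procedure, BOND, averages the two sample means, subtracts the worst-case bias and optimizes the averaging weight.
They show that test-then-pool rules \citep{viele} and power, commensurate and meta-analytic priors \citep{ibrahim,hobbs,schmidli} also act through such a weight, and they propose BOND as a universal way to calibrate them.
Further endpoints, patient-level data and a data-driven radius are left open.

These open questions are linked.
A Wasserstein ball constrains the whole control distribution, so it bears on response rates, survival probabilities and subgroup outcomes as well as on the mean.
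A posterior for the control distribution likewise answers all these questions at once.
One would like a single borrowing mechanism that is efficient for every endpoint and adjusts itself to the size of the drift.
We ask whether one exists.

Three lines of work are relevant.
The first gives optimality theory for one fixed target.
\citet{cui} derive the maximin test under a scalar bias bound, \citet{han} estimate a mean with a Wasserstein-close auxiliary sample, \citet{chao} study Wasserstein contamination of one sample, and \citet{shirota} tailors borrowing to a functional under limited overlap.
The underlying theory of linear functionals on convex models is developed by \citet{donoho}, \citet{jn} and \citet{ak}.
The second line adapts to an unknown amount of bias, again for a fixed target \citep{aks,chakraborty,yao}.
The third asks whether one fitted object can serve many purposes.
\citet{br} introduced this plug-in property and showed that it can fail, \citet{coda} examined it for posteriors, and \citet{clz} quantified a conflict between global and pointwise risk.
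To our knowledge, none of these determines the loss from borrowing for many endpoints at once, with or without a known radius.

In this paper we determine that loss.
We first find the optimal margin for each endpoint separately.
It is attained by borrowing a smooth part of the endpoint, and it can be polynomially smaller than the margin of any weighted average of the two sample means.
Our main result, Theorem~\ref{thm:main}, then gives matching upper and lower bounds, without logarithmic gaps, on how closely one fitted distribution can approach all these benchmarks over a range of radii.
Under the $1$-Wasserstein distance used by BOND, no prior is efficient for all endpoints, even with a known radius and even among monotone endpoints.
Under the $2$-Wasserstein distance there is such a prior, provided the radius is known.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:results} states the results and the procedures that attain them, and Section~\ref{sec:disc} discusses their scope.
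Appendix~\ref{app:conn} applies the lower bounds to existing methods, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

A patient record, consisting of covariates and outcomes, is a point of $\mathcal Z=[0,1]^d$.
We observe independent samples $Z_{C,1},\dots,Z_{C,n}$ from the current control law $P$ and $Z_{H,1},\dots,Z_{H,m}$ from the historical law $Q$, where $m\ge n\ge2$.
Their empirical measures are $P_n$ and $Q_m$.
Both laws belong to the class $\mathcal D$ of distributions with Lebesgue density between $1/2$ and $2$.
No smoothness is assumed.

An \emph{endpoint} is a Borel function $\phi\colon\mathcal Z\to[-1,1]$, and the target is $P\phi=\int\phi\,dP$.
We study the control arm, since the experimental arm adds an independent error that control borrowing does not affect.

We write $\|\cdot\|_s$ for Lebesgue norms, $|\cdot|_s$ for vector norms, and $\sigma(f)=\|f-\int f\|_2$.
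Fix $\alpha\in(0,1/8]$ and $p\in[1,\infty]$, and let $1/p+1/q=1$.
Constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,p,d)$.

\subsection{Wasserstein Ambiguity Sets and Error Margins}

Let $W_p$ be the $p$-Wasserstein distance for the Euclidean metric.
Another norm, such as the additive one of \citet{bond}, changes only constants.
For $\rho>0$ put
\[
\mathcal M(\rho)=\{(P,Q)\in\mathcal D^2\colon W_p(P,Q)\le\rho\},\qquad r=\rho\sqrt n .
\]
The radius $\rho=\sqrt d$ allows every pair in $\mathcal D^2$.
The \emph{margin} of a possibly randomized statistic $T$ is
\[
e_\rho(T,\phi)=\frac1n+\inf\Bigl\{t\ge0\colon \sup_{\mathcal M(\rho)}\PP(|T-P\phi|>t)\le\alpha\Bigr\},
\qquad e^*_\rho(\phi)=\inf_T e_\rho(T,\phi).
\]
This is the half-width of the shortest fixed-length interval around $T$ that is valid over the ambiguity set, plus $1/n$.
The added term keeps errors smaller than one patient's contribution from driving our comparisons.

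\subsection{Plug-In Borrowing Rules}

A \emph{plug-in rule} is a finite signed measure $\hat P$ computed from the two samples, possibly with randomization.
It estimates each $P\phi$ by $\hat P\phi$.
Examples are any reweighting of the patients, the posterior mean of $P$ under any prior, and a draw from that posterior.
For $0<\rho_0\le\rho_1$, the \emph{price} of the rule and the best possible price are
\[
\Gamma(\hat P;\rho_0,\rho_1)=\sup_{\rho_0\le\rho\le\rho_1}\ \sup_\phi\ \frac{e_\rho(\hat P\phi,\phi)}{e^*_\rho(\phi)},
\qquad
\Gamma(\rho_0,\rho_1)=\inf_{\hat P}\Gamma(\hat P;\rho_0,\rho_1)\ \ge1 .
\]
The rule knows only the range of radii, whereas the benchmark knows both the radius and the endpoint.
We put $r_0=\rho_0\sqrt n$ and $r_1=\rho_1\sqrt n$.

\section{Proposed Methods and Their Limits}\label{sec:results}

\subsection{Optimal Borrowing for a Prespecified Endpoint}

For a Lipschitz function $g$, let
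\[
T_g=P_n(\phi-g)+Q_mg .
\]
The historical sample is used for $g$ and the current sample for the remainder.
The estimator in BOND corresponds to $g=w\phi$ with a scalar weight $w$.
Define
\[
K_\rho(\phi)=\inf_{g\text{ Lipschitz}}\Bigl\{\frac{\|\phi-g\|_2}{\sqrt n}+\rho\|\nabla g\|_q\Bigr\},
\qquad
R_\rho(\phi)=K_\rho(\phi)+\frac{\sigma(\phi)}{\sqrt m}+\frac1n .
\]

\begin{theorem}[Optimal margin]\label{thm:oracle}
For every $p\in[1,\infty]$, every $\rho>0$ and every endpoint, $e_\rho^*(\phi)\asymp R_\rho(\phi)$.
This order is attained by some $T_g$.
\end{theorem}

The proof, in Appendix~\ref{pf:oracle}, applies the duality principle of \citet{donoho} and \citet{jn} and gives an explicit finite-sample interval.
The next result shows why $g$ should not be restricted to multiples of $\phi$.

\begin{corollary}[Responder endpoints]\label{cor:resp}
Let $p=1$ and $\phi=\mathbf 1\{y>1/2\}$, where $y$ is the last coordinate. Then
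\[
e^*_\rho(\phi)\asymp\min\{n^{-1/2},(\rho/n)^{1/3}\}+m^{-1/2}+n^{-1}.
\]
Every statistic that uses only the response indicators has margin $\gtrsim\min\{n^{-1/2},\rho^{1/2}\}$.
\end{corollary}

This is proved in Appendix~\ref{pf:resp}.
For $\rho=1/n$ and $m=n^2$, no method based on the two response rates improves on the trial-only order $n^{-1/2}$, while borrowing a smoothed response attains $n^{-2/3}$.

\begin{proposition}[Unknown radius, one endpoint]\label{prop:lepski}
For every endpoint there is a statistic $T$, not depending on $\rho$, such that
$e_\rho(T,\phi)\lesssim\sqrt{\log\log(16m/n)}\;e^*_\rho(\phi)$ for all $\rho>0$.
\end{proposition}

Appendix~\ref{pf:lepski} proves this by the method of \citet{lepski}, in the form given by \citet{gn}.
Here and below, adaptation refers to the actual error.
Reporting a valid short interval still requires a bound on the radius.

\subsection{The Price of a Single Fitted Distribution}

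Put $G=\min\{\sqrt{m/n},\sqrt n\}$.
By Theorem~\ref{thm:oracle}, external data can never improve a margin by more than a factor of order $G$.
For $0<h\le1$ let
\[
B(h)=(r_1/h)^{p/2}\,(h^{-d}\wedge n)^{(2-p)/4}.
\]

\begin{theorem}[Sharp price of plug-in borrowing]\label{thm:main}
Let $1\le p\le2$. For all $m\ge n\ge2$ and all $0<\rho_0\le\rho_1$,
\[
\Gamma(\rho_0,\rho_1)\asymp\min\{G,\Psi\},
\qquad
\Psi=\inf_{0<h\le1}\max\Bigl\{1,\ \frac h{r_0},\ \min\{h^{-d/4},B(h)\}\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:main}.
The variable $h$ is the finest spatial scale at which a rule borrows.
Declining to borrow below that scale costs $h/r_0$.
Borrowing at that scale exposes the rule to drift that it cannot see.
Measured in standard errors, such drift is limited to $h^{-d/4}$ by detectability and to $B(h)$ by the transport budget.

\begin{corollary}[Explicit regimes]\label{cor:regimes}
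Let $1\le p\le2$ and $r_0\le1$, and put $\nu=(2-p)/(4+2p)$.
\begin{enumerate}
\item[(i)] (Known radius) $\Gamma(\rho_0,\rho_0)\asymp\min\{G,\ n^\nu,\ r_0^{-d\nu/(1+d\nu)}\}$.
\item[(ii)] (Protection against arbitrary drift) $\Gamma(\rho_0,\sqrt d)\asymp\min\{G,\ r_0^{-d/(d+4)}\}$.
\item[(iii)] (No information on the radius) If $r_0\le G^{-(d+4)/d}$, then $\Gamma(\rho_0,\sqrt d)\asymp G$, and the trial-only rule $P_n$ attains this order.
\end{enumerate}
\end{corollary}

The calculation is in Appendix~\ref{pf:regimes}, and Table~\ref{tab} lists the main cases.
Part (iii) should be compared with Proposition~\ref{prop:lepski}.
Letting the data decide how much to borrow is almost free for a prespecified endpoint.
For a rule that must serve all endpoints, the worst-case price is no better than that of never borrowing.

\begin{table}[t]
\centering
\caption{Order of the price for $r_0\le1$, when $n$ and $m/n$ are large enough that the caps are inactive. The first row is Proposition~\ref{prop:weight}.}\label{tab}
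\medskip
\begin{tabular}{lcc}
\toprule
Rule & $p=1$ & $p=2$\\
\midrule
No borrowing, or the best common borrowing weight & $r_0^{-1}$ & $r_0^{-1}$\\
Best plug-in rule for all radii $\rho\ge\rho_0$ & $r_0^{-d/(d+4)}$ & $r_0^{-d/(d+4)}$\\
Best plug-in rule for the known radius $\rho_0$ & $r_0^{-d/(d+6)}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Only $W_2$ admits a universal rule]\label{thm:p}
For $2<p\le\infty$,
\[
\Gamma(\rho,\rho)\gtrsim\min\{1/r,\ n,\ m/n\}^{(p-2)/(8p-8)},
\]
where the exponent is $1/8$ for $p=\infty$.
Consequently, for $p\in[1,\infty]$, the price $\Gamma(\rho,\rho)$ is bounded over all $(n,m,\rho)$ if and only if $p=2$.
\end{theorem}

The proof is in Appendix~\ref{pf:p}.
The endpoints in these lower bounds oscillate, but the obstruction persists for monotone ones.
When $d=1$, a nondecreasing endpoint corresponds to a positively weighted area under the survival curve.
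This class contains landmark probabilities, restricted means and ordinal utility scores.

\begin{theorem}[Monotone endpoints]\label{thm:mono}
Let $d=p=1$ and $\max\{m^{-1/2},n^{-1}\}\le\rho\le n^{-1/2}$.
If the supremum defining $\Gamma(\rho,\rho)$ is restricted to nondecreasing endpoints, the best price is $\asymp r^{-1/9}$.
\end{theorem}

Appendix~\ref{pf:mono} proves both bounds.
Thus no single borrowed survival curve is rate-optimal for all of its weighted areas.

\subsection{Implementation and Algorithm}\label{sec:alg}

\subsubsection{Multiscale Borrowing}

For $j\ge0$ let $h_j=2^{-j}$, and let $\chi_{j,z}$ be the multilinear hat functions at the nodes $z\in h_j\mathbb Z^d\cap\mathcal Z$.
They sum to one.
Let $A_jf=\sum_z\bar f_{j,z}\chi_{j,z}$, where $\bar f_{j,z}$ is the Lebesgue average of $f$ over the support of $\chi_{j,z}$.
Then $A_0f=\int f$.
The spline spaces are nested, so we can write
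\[
D_jf=A_jf-A_{j-1}f=\sum_zc_{j,z}(f)\chi_{j,z}.
\]
If $G\le\Psi$, use $P_n$.
Otherwise choose $h_J$ attaining $\Psi$ up to a constant, and set
\begin{equation}\label{eq:rule}
\hat P\phi=P_n(\phi-A_J\phi)+Q_mA_J\phi+\sum_{j=1}^JF_j(\phi).
\end{equation}
Here $F_j(\phi)$ estimates the drift $(P-Q)D_j\phi$.
With $\ell_j=J-j+4$, it is chosen as follows.

\begin{enumerate}
\item[(T)] \emph{Test-then-pool at each scale, if $h_J^{-d/4}\le B(h_J)$.}
For $i\le n$ form the vector $Y_i=h_j^{-d/2}(\chi_{j,z}(Z_{C,i})-\chi_{j,z}(Z_{H,i}))_z$.
With a large constant $C_0$, put
\[
S_j=\frac{\sum_{i\ne k}\ip{Y_i}{Y_k}}{n(n-1)},\qquad
\tau_j=\frac{C_0\ell_j^2h_j^{-d/2}}{n},\qquad
F_j(\phi)=\mathbf 1\{S_j>\tau_j\}(P_n-Q_m)D_j\phi .
\]
\item[(L)] \emph{Linear borrowing, if $h_J^{-d/4}>B(h_J)$ and $p=2$.} Put $F_j=0$.
\item[(S)] \emph{Soft thresholding, if $h_J^{-d/4}>B(h_J)$ and $p<2$.}
Independently give each current record, and each of the first $n$ historical records, a random label: a record $Z$ receives label $z$ with probability $\chi_{j,z}(Z)$.
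Let $nX_{j,z}$ be the current count minus the historical count of label $z$.
Put $t_j=\ell_j(h_j^d/n)^{1/2}$ and
\[
F_j(\phi)=\mathbf 1\{t_j\le h_j^d\}\sum_zc_{j,z}(\phi)\operatorname{sgn}(X_{j,z})(|X_{j,z}|-t_j)_+ .
\]
\end{enumerate}
In each case \eqref{eq:rule} defines a signed measure of total mass one.
Levelwise testing and soft thresholding come from wavelet estimation \citep{kpt,dj}.
Here the standardized thresholds grow toward coarse scales, which avoids logarithmic losses.

\subsubsection{A Conjugate Prior for $p=2$}

Let $r\le1$, $M=\lceil1/r\rceil$, $h=1/(M+1)$ and $N=M^d$.
Before seeing the data, draw offsets $\xi_1,\dots,\xi_d$ independently and uniformly from $[0,h]$.
Cut coordinate $i$ at $kh+\xi_i$ for $1\le k<M$.
This gives $N$ cells $I$ with sides between $h$ and $2h$.
Set
\begin{equation}\label{eq:prior}
P=\sum_I\pi_IP^I,\qquad Q=\sum_I\pi_IQ^I,\qquad \pi\sim\operatorname{Dirichlet}(1/N,\dots,1/N),
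\end{equation}
where the $P^I$ and $Q^I$ are independent Dirichlet processes \citep{ferguson} with base measure $N^{-1}\operatorname{Unif}(I)$.
The two populations share their cell probabilities and nothing within cells.

\begin{proposition}[A universal prior]\label{prop:prior}
Let $p=2$, $r\le1$ and $nr^d\ge C\log n$ for a large constant $C$.
A draw $\tilde P$ from the conjugate posterior under \eqref{eq:prior} has price $\Gamma(\tilde P;\rho,\rho)\lesssim1$, where probabilities include the random offsets.
\end{proposition}

The proof is in Appendix~\ref{pf:prior}.
In this prior the radius sets a resolution, $h\asymp\rho\sqrt n$, and there is no discount factor to tune.

\section{Discussion}\label{sec:disc}

If an endpoint is specified in advance, borrowing should be built around it, and little accuracy is lost by not knowing the radius.
If one fitted distribution must be rate-optimal for every endpoint, the tolerance should be stated in $W_2$ and its radius fixed in advance.
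Under $W_1$, or with protection against arbitrary drift, a polynomial loss is unavoidable.
The exponents of that loss approach the no-borrowing exponent as the dimension of the record grows.

Our results have several limits.
They give orders, not sharp constants, and we do not claim that the exponent for $p>2$ is sharp.
The price is a worst case over endpoints, so it does not exclude large gains for a given prior on a given endpoint.
It can be large only when $m/n$ is large.
Finally, we use the density bounds throughout and assume that records are uncensored.
Extending Theorem~\ref{thm:mono} to censored observations is a natural next step.

\appendix

\section{Connections to Existing Borrowing Methods}\label{app:conn}

\subsection{Posterior Distributions}

Any prior that yields a posterior for $P$ gives two plug-in rules: the posterior mean and a posterior draw.
This includes hierarchical, empirical Bayes and power-likelihood constructions.
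Our lower bounds therefore also constrain credible intervals.
Suppose that, uniformly over $\mathcal M(\rho)$, a $95\%$ credible interval for $P\phi$ both covers the truth and has length at most $t$, with probability at least $0.925$.
A posterior draw is then within $t$ of the truth with probability at least $7/8$, so its margin at $\alpha=1/8$ is at most $t+1/n$.
Hence $t+1/n\gtrsim\Gamma(\rho_0,\rho_1)e_\rho^*(\phi)$ for some endpoint and some radius in the range.
A prior chosen separately for each endpoint is not subject to this bound.

\subsection{Common Borrowing Weights}

\begin{proposition}[One weight for all endpoints]\label{prop:weight}
Let $1\le p\le2$ and $r_0\le1$.
For any data-dependent $\hat w\in[0,1]$, the rule $(1-\hat w)P_n+\hat wQ_m$ has price $\gtrsim\min\{G,1/r_0\}$.
The choice $\hat w=0$ attains this order.
\end{proposition}

The proof is in Appendix~\ref{pf:weight}.
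A common weight thus gives no improvement in the order of the price, however it is calibrated.

\section{Proofs}\label{app:proofs}

\subsection{Technical Lemmas}

The first lemma is known; see \citet{loeper} and \citet{nwb}.

\begin{lemma}[Transport and gradients]\label{lem:ot}
Let $P,Q\in\mathcal D$.
(a) For Lipschitz $g$, $|(P-Q)g|\le2W_p(P,Q)\|\nabla g\|_q$.
(b) If $|(P-Q)g|\le t\|\nabla g\|_q$ for all Lipschitz $g$, then $W_p(P,Q)\le2t$.
\end{lemma}

\begin{proof}
For $p=1$ both claims follow from Kantorovich duality, so let $1<p<\infty$.

For (a), take an optimal coupling $(Z_0,Z_1)$ and put $Z_s=(1-s)Z_0+sZ_1$.
For every $k>1$, the integral of the $k$th power of the density of $Z_s$ is convex in $s$ \citep[Proposition~9.3.9]{ags}.
Letting $k\to\infty$ shows that this density is at most $2$.
For smooth $g$, apply H\"older's inequality to $\int_0^1\EE|\nabla g(Z_s)||Z_1-Z_0|\,ds$.
Approximation gives the claim for Lipschitz $g$.

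For (b), the Hahn--Banach theorem gives a field $V$ with $\|V\|_p\le t$ and $(P-Q)g=\int V\cdot\nabla g$.
The linear interpolation $f_s\ge1/2$ of the two densities solves the continuity equation with velocity $V/f_s$.
Therefore $W_p\le\int_0^1\|V/f_s\|_{L^p(f_s)}\,ds\le2t$ \citep[Theorem~8.3.1]{ags}.

The case $p=\infty$ follows by letting $p\to\infty$.
\end{proof}

We use the following standard properties of the operators $A_j$ \citep{clement}.
They follow from scaling and the Poincar\'e inequality on boxes.
For $1\le s\le\infty$,
\begin{equation}\label{eq:A}
\|A_jf\|_s\lesssim\|f\|_s,\qquad
\|g-A_jg\|_s\lesssim h_j\|\nabla g\|_s,\qquad
\|\nabla A_jg\|_s\lesssim\|\nabla g\|_s .
\end{equation}
Every spline $f=\sum_zc_z\chi_{j,z}$ satisfies
\begin{equation}\label{eq:spline}
\|f\|_s\asymp h_j^{d/s}|c|_s,\qquad \|\nabla f\|_s\lesssim h_j^{-1}\|f\|_s .
\end{equation}

All the plug-in lower bounds use one family of perturbations.
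Let $1/h$ and $N\le h^{-d}$ be powers of two.
Cut $\mathcal Z$ into cubes of side $h$ and divide these into $N$ groups of equal size.
Let $\psi_i(z)$ equal $\prod_{k\le d}\sin(2\pi z_k/h)$ on group $i$ and zero elsewhere.
Then $\int\psi_i^2=\kappa/N$ with $\kappa=2^{-d}$.

For $\theta\in\{-1,0,1\}^N$, put $\psi_\theta=\sum_i\theta_i\psi_i$ and let $x=x(\theta)$ be the fraction of nonzero coordinates.
Let $U$ be the uniform law, and for $\delta\le1/2$ let $P_\theta\in\mathcal D$ have density $1+\delta\psi_\theta$.
Then
\begin{gather}
P_\theta\psi_\theta=\kappa\delta x,\qquad W_p(P_\theta,U)\lesssim\delta hx^{1/p},\label{eq:pert}\\
R_\rho(\psi_\theta)\lesssim\min\bigl\{\sqrt{x/n},\ (\rho/h)x^{1/q}\bigr\}+\sqrt{x/m}+1/n .\label{eq:Rpsi}
\end{gather}
Indeed, $\psi_\theta$ has mean zero on each cube, so the Poincar\'e and H\"older inequalities give $|\int\psi_\theta g|\lesssim hx^{1/p}\|\nabla g\|_q$.
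Lemma~\ref{lem:ot}(b) then yields \eqref{eq:pert}.
For \eqref{eq:Rpsi}, take $g=0$ or $g=\psi_\theta$.

Let $\Pi_\beta$ be the law of $N$ independent coordinates that equal $\pm1$ with probability $\beta/2$ each and $0$ otherwise.

\begin{lemma}[Random endpoints control coefficients]\label{lem:probe}
Let $a$ be a random vector in $\mathbb R^N$, and let $\eta\sim\Pi_\beta$ be independent of it.
Suppose that $\PP(|\ip a\eta|>t)\le\alpha'$ for some $t>0$, and put $E=\{i\colon|a_i|>t\}$.
With probability at least $1-5\alpha'/2$,
\[
|E|\le2/\beta,\qquad |a_{E^c}|_2\le4t/\sqrt\beta,\qquad\text{and}\quad E=\emptyset\ \text{ if }\beta=1 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $\PP(|\ip a\eta|>t\mid a)\le2/5$ with probability at least $1-5\alpha'/2$.
Fix such an $a$.
Given that the support of $\eta$ meets $E$, flipping one sign in $E$ shows that $|\ip a\eta|>t$ with probability at least $1/2$.
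Hence $(1-\beta)^{|E|}\ge1/5$, which gives both claims about $E$.

The sum over $E^c$ has variance $s^2=\beta|a_{E^c}|_2^2$ and summands bounded by $t$.
By the Berry--Esseen theorem with constant $0.8$, it lies in any given interval of length $2t$ with probability at most $2.4t/s$.
Thus $3/5\le2.4t/s$, so $s\le4t$.
\end{proof}

Let $\PP_0$ denote sampling from $(U,U)$.
Under $\PP_1$, first draw $\theta\sim\Pi_\epsilon$ and then sample from $(P_\theta,U)$.
The word ``data'' includes any randomization used by a rule.
Put
\[
\lambda^2=n\delta^2/N,\qquad b_i=\EE_1[\theta_i\mid\text{data}],\qquad \bar b_i=\EE_1[|\theta_i|\mid\text{data}].
\]

\begin{lemma}[Hidden drift]\label{lem:hidden}
Consider a sequence with $\delta,\epsilon\le1/2$, $\lambda\le1$ and $N\epsilon^2\lambda^4\to0$.
The total variation distance between the laws of the data under $\PP_0$ and $\PP_1$ tends to zero.
Under either law,
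\[
|\bar b|_2=O_P(\epsilon\sqrt N),\qquad |b|_2=O_P(\epsilon\lambda\sqrt N),\qquad\text{and}\quad |b|_4=O_P(\lambda N^{1/4})\ \text{ if }N\le n .
\]
For every data-dependent vector $a$,
\begin{equation}\label{eq:post}
\EE_1[|\ip a\theta|\mid\text{data}]\le\min\bigl\{|a|_2|\bar b|_2,\ |\ip ab|+|a|_2\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
We use the second-moment method \citep{ingster}.
For independent $\theta,\theta'\sim\Pi_\epsilon$,
\[
1+\chi^2=\EE\bigl(1+\kappa\delta^2\ip\theta{\theta'}/N\bigr)^n
\le\bigl\{1+\epsilon^2(\cosh(\kappa\lambda^2)-1)\bigr\}^N\le e^{N\epsilon^2\lambda^4}\to1 .
\]
It therefore suffices to prove the stochastic bounds under $\PP_0$.

Let $\Lambda_i^\pm=\prod_k(1\pm\delta\psi_i(Z_{C,k}))$.
The likelihood factorizes over groups, so the $\theta_i$ are independent given the data.
The values $0$ and $\pm1$ have weights proportional to $1-\epsilon$ and $\epsilon\Lambda_i^\pm/2$.
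The Cauchy--Schwarz inequality and the conditional variance bound $|a|_2^2$ give \eqref{eq:post}.
Moreover, $\bar b_i\le\epsilon(\Lambda_i^++\Lambda_i^-)$ and $|b_i|\le\epsilon|\Lambda_i^+-\Lambda_i^-|$.
Since
\[
\EE_0(\Lambda_i^\pm)^2=(1+\kappa\delta^2/N)^n\le e^{\lambda^2},\qquad
\EE_0\Lambda_i^+\Lambda_i^-=(1-\kappa\delta^2/N)^n\ge1-\lambda^2,
\]
we obtain $\EE_0\bar b_i^2\lesssim\epsilon^2$ and $\EE_0b_i^2\lesssim\epsilon^2\lambda^2$.

Finally, $|b_i|\le|\Lambda_i^+-\Lambda_i^-|/(\Lambda_i^++\Lambda_i^-)\le|\log(\Lambda_i^+/\Lambda_i^-)|$.
The logarithm is a sum of $n$ independent symmetric terms of size $O(\delta)$, each nonzero with probability at most $1/N$.
Its fourth moment is $\lesssim n\delta^4/N+\lambda^4$, which is $\lesssim\lambda^4$ when $N\le n$.
\end{proof}

To prove that a price is $\gtrsim\Theta$, we assume a sequence of problems and rules whose prices, written $\Gamma$, are $o(\Theta)$, and derive a contradiction.
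Since $\Gamma\ge1$, this forces $\Theta\to\infty$.
In these arguments $L$ denotes a sequence with $\Gamma=o(L)$ and $L=o(\Theta)$, and $a_i=\hat P\psi_i$.
The plug-in property enters through linearity, which gives $\hat P\psi_\theta=\ip a\theta$.
The tension we exploit, between small fluctuation at one law and small bias in many nearby directions, is related to the bounds of \citet{dsh}.

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{pf:oracle}

\emph{Upper bound.}
Clipping $g$ to $[-1,1]$ increases neither term in $K_\rho$, so assume $|g|\le1$.
By Lemma~\ref{lem:ot}, the bias of $T_g$ is at most $2\rho\|\nabla g\|_q$.
Its variance is at most $s_g^2=2\|\phi-g\|_2^2/n+2\sigma(g)^2/m$.
Bernstein's inequality gives, for $y>0$,
\begin{equation}\label{eq:bern}
\sup_{\mathcal M(\rho)}\PP\bigl(|T_g-P\phi|>2\rho\|\nabla g\|_q+s_g\sqrt{2y}+2y/n\bigr)\le2e^{-y}.
\end{equation}
Take $y=\log(2/\alpha)$, use $\sigma(g)\le\sigma(\phi)+\|\phi-g\|_2$, and optimize over $g$.

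\emph{Lower bound.}
If two data laws in $\mathcal M(\rho)$ are within total variation distance $1/2$, every margin is at least half the difference of their targets.
Define a seminorm on $L^2$ by
\[
\tilde K(f)=\inf\{\rho\|\nabla g\|_q+\|u\|_2/\sqrt n+\|u'\|_1\colon f=g+u+u',\ g\text{ Lipschitz}\}.
\]
Given such a decomposition of $\phi$, the clipped function $\bar g$ satisfies $|\phi-\bar g|\le|u|+(2\wedge|u'|)$.
Also $\|2\wedge|u'|\|_2/\sqrt n\le(2\|u'\|_1/n)^{1/2}\le\|u'\|_1+1/n$.
Hence $K_\rho(\phi)\le\tilde K(\phi)+1/n$.

The Hahn--Banach theorem gives $v\in L^2$ with $\int v\phi=\tilde K(\phi)$ and $|\int vf|\le\tilde K(f)$ for all $f$.
Thus $\int v=0$, $\|v\|_\infty\le1$, $\|v\|_2\le n^{-1/2}$ and $|\int vg|\le\rho\|\nabla g\|_q$.
Let $P'$ have density $1+v/2$.
By Lemma~\ref{lem:ot}, $(P',U)\in\mathcal M(\rho)$.
The $\chi^2$-divergence of its data law from $\PP_0$ is at most $e^{1/4}-1<1$.
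Therefore $e^*_\rho(\phi)\ge1/n+\tilde K(\phi)/4\ge K_\rho(\phi)/4$.

Next, if $\sigma=\sigma(\phi)>0$, take $v=(\phi-\int\phi)\min\{1/2,1/(\sigma\sqrt m)\}$ and give both laws the density $1+v/2$.
The divergence from $\PP_0$ is at most $e^{1/2}-1<1$, so $e^*_\rho(\phi)\ge1/n+\frac14\min\{\sigma^2/2,\sigma/\sqrt m\}$.
If the first term in the minimum is the smaller, then $\sigma/\sqrt m\le2/n$.
In either case $e^*_\rho(\phi)\gtrsim\sigma/\sqrt m$. \qed

\subsection{Proof of Corollary~\ref{cor:resp}}\label{pf:resp}

A constant $g$ gives $K_\rho\le n^{-1/2}$.
When $r\le1$, a linear ramp of width $r^{2/3}$ gives $K_\rho\lesssim(\rho/n)^{1/3}$.
Conversely, suppose that $g$ is $\ell$-Lipschitz.
On each line parallel to the last axis, $|\phi-g|\ge1/4$ on an interval of length $\min\{1/2,1/(4\ell)\}$.
Minimizing $\rho\ell+\{n(1\vee\ell)\}^{-1/2}$ over $\ell$ gives the matching bound, and Theorem~\ref{thm:oracle} applies.

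For the second claim, put $t=\frac12\min\{n^{-1/2},\rho^{1/2}\}$.
Obtain $P'$ from $U$ by moving half the mass in $\{1/2-t<y\le1/2\}$ upward by $t$.
Then $W_1(P',U)\le t^2/2\le\rho$ and $P'\phi=1/2+t/2$.
The laws of the response indicators under $(P',U)$ and $(U,U)$ have $\chi^2$-divergence $(1+t^2)^n-1<1$.
The margin is therefore at least $t/4$. \qed

\subsection{Proof of Proposition~\ref{prop:lepski}}\label{pf:lepski}

For $k\ge0$ let $s_k=2^k(\sigma(\phi)/\sqrt m+1/n)$.
Let $\bar k$ be the first index with $s_k\ge\sigma(\phi)/\sqrt n$, so that $\bar k\le1+\log_2(m/n)$, and put $g_{\bar k}=\int\phi$.
For $k<\bar k$, let $g_k$ minimize $\|\nabla g\|_q$ within a factor of two, subject to $|g|\le1$ and $\|\phi-g\|_2\le s_k\sqrt n$.
The infimum is positive by the Poincar\'e inequality.
Form the intervals $I_k=T_{g_k}\pm Cs_k\sqrt{\log(k+2)}$.
Let $T$ be the midpoint of $\bigcap_{\hat k\le k\le\bar k}I_k$, where $\hat k$ is the smallest index that makes this set nonempty.

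Given $\rho$, let $k^*$ be the first index with $s_k\ge R_\rho(\phi)$ or $k=\bar k$.
Then $s_{k^*}\le2R_\rho(\phi)$.
For $k\ge k^*$ we have $\rho\|\nabla g_k\|_q\le2s_k$, $s_{g_k}\lesssim s_k$ and $s_k\ge2^k/n$.
Apply \eqref{eq:bern} with $y=\log(2(k+2)^2/\alpha)$.
For large $C$, all these intervals contain $P\phi$ with probability at least $1-\alpha$.
On that event $\hat k\le k^*$, so both $T$ and $P\phi$ lie in $I_{k^*}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\subsubsection{Lower Bound}

Let $\Theta=\min\{G,\Psi\}$ and suppose that $\Gamma=o(\Theta)$.
Taking $h=1$ in the definition of $\Psi$ shows that $\Psi\le1\vee r_0^{-1}$.
We can therefore choose a dyadic $h\le1$ with $r_0\Psi/4<h\le r_0\Psi/2$.
The definition of $\Psi$ then forces
\begin{equation}\label{eq:h}
h^{-d/4}\ge\Psi,\qquad B(h)\ge\Psi .
\end{equation}

\emph{Step 1: choosing the drift.}
Let $N'$ be the largest power of two not exceeding $h^{-d}\wedge(n/4)$.
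Put $\delta=(N'/n)^{1/2}$ and $\epsilon=L^2/N'$.
Then $\delta\le1/2$ and $\epsilon\to0$.
After passing to a subsequence, one of two cases holds:
\begin{enumerate}
\item[(a)] $L^4/N'\to0$, in which case we take $N=N'$;
\item[(b)] $L^4/N'$ is bounded away from zero, in which case we take $N=h^{-d}$.
\end{enumerate}
In both cases $\lambda^2=N'/N\le1$ and $N\epsilon^2\lambda^4=L^4/N\to0$, using \eqref{eq:h} in case (b).
Thus Lemma~\ref{lem:hidden} applies.
Since $N\epsilon\ge L^2\to\infty$, we have $x(\theta)\in[\epsilon/2,2\epsilon]$ with probability tending to one.
For such $\theta$, \eqref{eq:pert} and \eqref{eq:h} give
\[
\{W_p(P_\theta,U)/\rho_1\}^p\lesssim(h/r_1)^pL^2(N')^{p/2-1}\asymp L^2/B(h)^2\to0,
\]
so $(P_\theta,U)\in\mathcal M(\rho_1)$ eventually.

\emph{Step 2: efficiency at radius $\rho_0$ makes $a$ small.}
For every sign vector $\eta$, \eqref{eq:Rpsi} gives
\[
R_{\rho_0}(\psi_\eta)\lesssim\rho_0/h+m^{-1/2}+n^{-1}\lesssim1/(\Theta\sqrt n).
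\]
Since $U\psi_\eta=0$, Theorem~\ref{thm:oracle} yields $\PP_0(|\ip a\eta|>t)\le\alpha$ for some $t=o(n^{-1/2})$ that does not depend on $\eta$.
By Lemma~\ref{lem:probe} with $\beta=1$, the event $\mathcal A=\{|a|_2\le4t\}$ has $\PP_0$-probability at least $1-5\alpha/2$.
Its $\PP_1$-probability differs by $o(1)$.

\emph{Step 3: a small $a$ cannot follow the drift.}
Note that $\delta\epsilon\sqrt n=L^2/\sqrt{N'}=\epsilon\lambda\sqrt N$.
In case (a), $\lambda=1$, so $|\bar b|_2=O_P(\delta\epsilon\sqrt n)$.
In case (b), $\delta\epsilon\sqrt n$ is bounded away from zero, so $|b|_2+1=O_P(\delta\epsilon\sqrt n)$.
In either case the right side of \eqref{eq:post} is $o_P(\delta\epsilon)$ on $\mathcal A$.
The conditional Markov inequality gives
\begin{equation}\label{eq:contra}
\PP_1(\ip a\theta\ge\kappa\delta\epsilon/4)\le5\alpha/2+o(1).
\end{equation}

\emph{Step 4: efficiency at radius $\rho_1$ requires following it.}
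For $x(\theta)\in[\epsilon/2,2\epsilon]$, the target $P_\theta\psi_\theta$ is at least $\kappa\delta\epsilon/2$.
By \eqref{eq:Rpsi}, $R_{\rho_1}(\psi_\theta)\lesssim\sqrt{\epsilon/n}+1/n\lesssim\delta\epsilon/L$.
The margin of $\hat P\psi_\theta$ is therefore $o(\delta\epsilon)$, and the probability in \eqref{eq:contra} is at least $1-\alpha-o(1)$.
This is a contradiction.

\subsubsection{Upper Bound}

The margin of $P_n\phi$ is $\lesssim\sigma(\phi)/\sqrt n+1/n\lesssim GR_\rho(\phi)$.
It remains to show that \eqref{eq:rule} has price $\lesssim\Psi$.

Fix $\rho\in[\rho_0,\rho_1]$, a pair $(P,Q)\in\mathcal M(\rho)$ and an endpoint $\phi$, and write $R=R_\rho(\phi)$.
Choose $\phi=g+u$ with $\|u\|_2/\sqrt n+\rho\|\nabla g\|_q\le R$.
Since $q\ge2$, \eqref{eq:A} gives
\begin{equation}\label{eq:noise}
(\|\phi-A_j\phi\|_2+\|D_j\phi\|_2)/\sqrt n\lesssim(1+h_j/r)R,
\end{equation}
where $D_0=0$.
The error of \eqref{eq:rule} is
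\begin{equation}\label{eq:err}
(P_n-P)(\phi-A_J\phi)+(Q_m-Q)A_J\phi+\sum_{j=1}^J\mathcal E_j,
\qquad \mathcal E_j=F_j(\phi)-(P-Q)D_j\phi .
\end{equation}
Because $\sigma(A_J\phi)\lesssim\sigma(\phi)$, the first two terms have root mean square $\lesssim(1+h_J/r)R\lesssim\Psi R$.

Let $v_j=((P-Q)\chi_{j,z})_z$.
Applying Lemma~\ref{lem:ot}(a) to splines and using \eqref{eq:spline} and duality, we get
\begin{equation}\label{eq:v}
|v_j|_p\lesssim\rho h_j^{d/q-1}.
\end{equation}
The density bounds give $|v_j|_\infty\lesssim h_j^d$.
From \eqref{eq:A} and \eqref{eq:spline},
\begin{equation}\label{eq:c}
|c_j(g)|_q\lesssim h_j^{1-d/q}\|\nabla g\|_q,\qquad |c_j(u)|_2\lesssim h_j^{-d/2}\|u\|_2 .
\end{equation}

\emph{Rule (L).}
Here $B(h_J)=r_1/h_J$, and
\[
\Bigl|\sum_j\mathcal E_j\Bigr|=|(P-Q)A_J\phi|\lesssim\rho\|\nabla g\|_2+(\rho/h_J)\|u\|_2\le(1+B(h_J))R .
\]
Chebyshev's inequality gives a margin $\lesssim\Psi R$.

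\emph{Rule (T).}
The vectors $Y_i$ have mean $\mu_j=h_j^{-d/2}v_j$ and dimension $O(h_j^{-d})$.
By \eqref{eq:spline}, their covariance matrix $\Sigma$ has bounded operator norm.
Thus $\EE S_j=|\mu_j|_2^2$ and
\[
\Var S_j=\frac{4\mu_j^\top\Sigma\mu_j}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\lesssim\frac{|\mu_j|_2^2}n+\frac{h_j^{-d}}{n^2}.
\]
By Chebyshev's inequality, $|S_j-|\mu_j|_2^2|\le(|\mu_j|_2^2+\tau_j)/2$ except with probability $O(1/(C_0\ell_j^2))$.
For large $C_0$ these inequalities all hold on an event $\mathcal G$ of probability at least $1-\alpha/2$.

On $\mathcal G$, if $S_j\le\tau_j$ then $|\mu_j|_2^2\le3\tau_j$.
By \eqref{eq:v} and \eqref{eq:c},
\[
|\mathcal E_j|\le|c_j(g)|_q|v_j|_p+|c_j(u)|_2|v_j|_2\lesssim(1+\sqrt{n\tau_j})R\lesssim\ell_jh_j^{-d/4}R .
\]
If instead $S_j>\tau_j$, then $j$ lies in the nonrandom set of levels with $|\mu_j|_2^2>\tau_j/3$.
Since $|v_j|_2\le|v_j|_p\lesssim\rho/h_j$, such levels satisfy $h_j/r\lesssim h_j^{-d/4}$.
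The error is then $(P_n-P-Q_m+Q)D_j\phi$, whose unconditional mean absolute value is $\lesssim h_j^{-d/4}R$ by \eqref{eq:noise}.
Therefore
\[
\EE\Bigl[\mathbf 1_{\mathcal G}\sum_j|\mathcal E_j|\Bigr]\lesssim R\sum_j\ell_jh_j^{-d/4}\lesssim h_J^{-d/4}R\lesssim\Psi R ,
\]
and Markov's inequality bounds the margin.

\emph{Rule (S).}
Put $\omega_{j,z}=|v_{j,z}|\wedge t_j$ and $\Delta_j(f)=\sum_z|c_{j,z}(f)|\omega_{j,z}$.
We claim that
\begin{equation}\label{eq:level}
(\EE\mathcal E_j^2)^{1/2}\lesssim\Delta_j(\phi)+e^{-c\ell_j^2}\|D_j\phi\|_2/\sqrt n .
\end{equation}
If $t_j>h_j^d$, then $F_j=0$ and $|v_{j,z}|\lesssim\omega_{j,z}$, so the claim holds.
Suppose that $t_j\le h_j^d$, and drop the index $j$.

For the bias, note that $nX_z$ is a difference of independent binomials with $n$ trials each and that $\EE X_z=v_z$.
Monotonically couple the binomial having the larger success probability to one having the smaller.
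This gives a symmetric variable $X_z'$ with $\EE|X_z-X_z'|=|v_z|$.
Soft thresholding subtracts from $X_z$ its clipping to $[-t,t]$.
Clipping is odd, $1$-Lipschitz and bounded by $t$, so the bias at $z$ is at most $\omega_z$.
Hence $|\EE\mathcal E|\le\Delta(\phi)$.

For the variance, delete one of the $2n$ labels, and call the resulting vector $X^-$.
If that label is $z$, then $F$ changes by at most $|c_z|n^{-1}\mathbf 1\{|X_z^-|>t-1/n\}$.
The label is independent of $X^-$ and equals $z$ with probability $O(h^d)$.
The Efron--Stein inequality gives
\[
\Var F\lesssim\frac{h^d}n\sum_zc_z^2\,\PP(|X_z|>t-2/n).
\]
The condition $t\le h^d$ implies $nt\ge\ell^2\ge16$.
If $|v_z|\le t/2$, Bernstein's inequality therefore bounds the probability by $2\exp(-cnt^2/h^d)=2e^{-c\ell^2}$.
If $|v_z|>t/2$, then $h^d/n\le t^2\le4\omega_z^2$, and these terms contribute $O(\Delta(\phi)^2)$.
With \eqref{eq:spline}, this proves \eqref{eq:level}.

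By \eqref{eq:noise}, the last terms in \eqref{eq:level} sum to $O((1+h_J/r)R)$.
To bound the remaining terms, use \eqref{eq:v} and $|\omega_j|_\infty\lesssim t_j\wedge h_j^d$:
\[
nh_j^{-d}|\omega_j|_2^2\le nh_j^{-d}|v_j|_p^p\,|\omega_j|_\infty^{2-p}
\lesssim\ell_j^2(r/h_j)^p(h_j^{-d}\wedge n)^{1-p/2}\le\ell_j^22^{-(J-j)}B(h_J)^2 .
\]
By \eqref{eq:c} and the Cauchy--Schwarz inequality, $\sum_j\Delta_j(u)\lesssim B(h_J)R$.
H\"older's inequality gives $\Delta_j(g)\lesssim R$ at each level.

Let $J_0$ be the largest $j\le J$ with $nh_j^d\ge1$.
For $j>J_0$ we have $F_j=0$.
At these levels we sum the contributions of $g$ before taking absolute values.
They telescope to $-(P-Q)(A_J-A_{J_0})g$, which is $O(R)$ by Lemma~\ref{lem:ot} and \eqref{eq:A}.
The root mean square of \eqref{eq:err} is therefore
\[
\lesssim(1+h_J/r_0+B(h_J)+J_0)R .
\]
Finally, $2^{dJ_0(2-p)/4}\le B(h_J)(h_J/r_1)^{p/2}\lesssim\Psi^2$.
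As $p<2$, this gives $J_0\lesssim\Psi$.
Chebyshev's inequality bounds the margin by a multiple of $\Psi R$.

In all three cases, Theorem~\ref{thm:oracle} turns the margin bound into the bound on the price. \qed

\subsection{Proof of Corollary~\ref{cor:regimes}}\label{pf:regimes}

The inner minimum in $\Psi$ is a minimum of three decreasing powers of $h$, so we may balance each separately against $h/r_0$.
The term $h^{-d/4}$ gives $r_0^{-d/(d+4)}$.
When $r_1=r_0$, the two branches of $B$ give $r_0^{-d\nu/(1+d\nu)}$ and $n^\nu$.
A balance that requires $h>1$ has value above $1/r_0$ and does not affect the minimum.
Since $\nu\le1/6$, part (i) follows.

When $\rho_1=\sqrt d$, we have $B(h)\ge(h^{-d}\wedge n)^{1/2}\ge h^{-d/4}\wedge G$.
Thus $B$ does not affect $\min\{G,\Psi\}$, which gives (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:p}}\label{pf:p}

Let $\Theta$ be the stated bound and suppose that $\Gamma=o(\Theta)$.
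Put $\gamma=1/q-1/2>0$ and
\[
\epsilon=\tfrac12,\qquad \delta=L/\sqrt n,\qquad \beta=L^{-2/\gamma},\qquad N\asymp L^4/\beta,\qquad h\asymp r/L .
\]
Choose the constant in $h$ small enough that \eqref{eq:pert} gives $W_p(P_\theta,U)\le\rho$ for every $\theta$.
The exponent in $\Theta$ is $1/(4+2/\gamma)$, so $N=o(n\wedge r^{-1})$.
In particular $N\le h^{-d}$.
Also $\lambda^2=L^2/N$ and $N\lambda^4\asymp\beta\to0$, so Lemma~\ref{lem:hidden} applies.

We use Lemma~\ref{lem:probe} twice under $\PP_0$.
For $\eta\sim\Pi_1$ we have $R_\rho(\psi_\eta)\lesssim n^{-1/2}$.
For $\eta\sim\Pi_\beta$ we have $x(\eta)\le2\beta$ with probability tending to one, since $N\beta\asymp L^4$.
In that case \eqref{eq:Rpsi} gives
\[
R_\rho(\psi_\eta)\lesssim\sqrt{\beta/n}\,\bigl\{L\beta^\gamma+\sqrt{n/m}+(n\beta)^{-1/2}\bigr\}\lesssim\sqrt{\beta/n}\,/L .
\]
Hence, with probability at least $1-5\alpha-o(1)$ under $\PP_0$ and so under $\PP_1$, there is a set $E$ with
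\[
|a|_2=o(\delta),\qquad |E|\le2/\beta,\qquad |a_{E^c}|_2=o(n^{-1/2}).
\]
By Lemma~\ref{lem:hidden}, $|b|_2=O_P(L)$ and $\beta^{-1/4}|b|_4=O_P(1)$.
On this event,
\[
|\ip ab|+|a|_2\le|a_{E^c}|_2|b|_2+|a|_2(|E|^{1/4}|b|_4+1)=o_P(\delta).
\]
Thus \eqref{eq:post} gives $\PP_1(\ip a\theta\ge\kappa\delta/8)\le5\alpha+o(1)$.
On the other hand, $P_\theta\psi_\theta\ge\kappa\delta/4$ with probability tending to one, and the margin is $O(\Gamma/\sqrt n)=o(\delta)$.
The same probability is therefore at least $1-\alpha-o(1)$, a contradiction.
The last assertion follows by combining this bound with Theorem~\ref{thm:main} and Corollary~\ref{cor:regimes}(i). \qed

\subsection{Proof of Theorem~\ref{thm:mono}}\label{pf:mono}

\emph{Lower bound.}
Suppose that the restricted price is $\Gamma=o(r^{-1/9})$, so that $r\to0$.
Take
\[
N=1/h\asymp r^{-8/9},\qquad \delta=\sqrt{N/n},\qquad k=cr^{-1/3},\qquad \epsilon=k/N .
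\]
Since $r\ge n^{-1/2}$, we have $\delta\to0$.
Also $\lambda=1$, $N\epsilon^2\asymp r^{2/9}\to0$ and $\delta\epsilon\asymp r^{1/9}/\sqrt n$.
For small $c$, \eqref{eq:pert} gives $W_1(P_\theta,U)\le\rho$ whenever $x(\theta)\le2\epsilon$.

For a sign vector $\eta$, the endpoints $y/2$ and $y/2+h\psi_\eta(y)/16$ are nondecreasing and $1$-Lipschitz.
Each has $R_\rho\lesssim\rho$.
Subtracting their estimates gives $\PP_0(|\ip a\eta|>t)\le2\alpha$ with $t=O(\Gamma\rho/h)=o(n^{-1/2})$.
Lemmas~\ref{lem:probe} and~\ref{lem:hidden}, applied as in case (a) of Appendix~\ref{pf:main}, yield
\[
\PP_1(\ip a\theta\ge\kappa\delta\epsilon/4)\le5\alpha+o(1).
\]

Put $h'=r^{7/9}$, which eventually exceeds $h$.
The expected number of pairs of active intervals, meaning those with $\theta_i\ne0$, within distance $2h'$ is $O(k^2h')=o(1)$.
So, with probability tending to one, there are between $k/2$ and $2k$ active intervals and they are $2h'$-separated.
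Write $\psi_\theta=\phi^+-\phi^-$ for the Jordan decomposition.
Each $\phi^\pm$ rises by $2$ on every active interval and is constant elsewhere, so $\phi^\pm/(4k)$ is a nondecreasing endpoint.

Extend $\phi^\pm$ by constants and average it over windows of length $h'$.
The result has Lipschitz constant $O(1/h')$ and squared $L^2$ distance $O(kh')$ from $\phi^\pm$.
Therefore
\[
4kR_\rho(\phi^\pm/(4k))\lesssim\rho/h'+\sqrt{kh'/n}+k\rho\lesssim r^{2/9}/\sqrt n .
\]
Multiplied by $\Gamma$, this is $o(\delta\epsilon)$.
Hence $\PP_1(\ip a\theta\ge\kappa\delta\epsilon/4)\ge1-2\alpha-o(1)$, which is impossible because $7\alpha<1$.

\emph{Upper bound.}
Use rule (S) with $h_J\asymp r^{8/9}$.
By \eqref{eq:noise}, \eqref{eq:err} and \eqref{eq:level}, it suffices to prove $\sum_j\Delta_j(\phi)\lesssim r^{-1/9}R$.
Put $H_j=1\vee r^{-1/9}2^{-(J-j)/2}$, so that $rh_j^{-3/2}\lesssim H_j^3$.
Fix $j$ and drop the index.

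Let $\mu$ be the Stieltjes measure of $\phi$ on $(0,1)$.
The coefficient $c_z(\phi)$ is the integral of $\phi$ against a kernel of mean zero and size $O(1/h)$, supported within $3h$ of $z$.
Integration by parts gives
\[
|c_z(\phi)|\lesssim\int\mathbf 1\{|y-z|\le3h\}\zeta(y)\,\mu(dy),\qquad \zeta(y)=\min\{1,y/h,(1-y)/h\}.
\]
Consequently $\Delta(\phi)\lesssim\int W\,d\mu$, where
\[
W(y)=\zeta(y)\max_z\omega_z\Bigl(2-\frac{|y-z|}{3Hh}\Bigr)_+ .
\]
Using $|\omega|_1\lesssim\rho/h$ and $|\omega|_\infty\le t=\ell\sqrt{h/n}$, we find
\[
\|W\|_1\lesssim Hh|\omega|_1\lesssim H\rho,\qquad
\|W'\|_2^2\lesssim\frac{|\omega|_2^2}{Hh}+\frac{t^2}h\lesssim\frac{\ell rh^{-3/2}/H+\ell^2}n\lesssim\frac{\ell^2H^2}n .
\]
Since $W$ vanishes at $0$ and $1$, we have $\int W\,d\mu=\int Wg'-\int W'u\lesssim\ell HR$.
Finally, $\sum_j\ell_jH_j\lesssim r^{-1/9}+J^2\lesssim r^{-1/9}$. \qed

\subsection{Proof of Proposition~\ref{prop:prior}}\label{pf:prior}

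Let $\phi=g+u$ and $R$ be as in Appendix~\ref{pf:main}.
Let $f$ be the step function equal to $P(\phi\mid I)$ on each cell $I$, and let $[f]_F$ be its jump across an interior face $F$.
Apply the Poincar\'e inequality on cells and on unions of two adjacent cells.
With the density bounds and $h\asymp r$, this gives, for all offsets,
\begin{equation}\label{eq:step}
\|\phi-f\|_2^2+h^d\sum_F[f]_F^2\lesssim\|u\|_2^2+h^2\|\nabla g\|_2^2\lesssim nR^2,
\qquad \sigma(f)\lesssim\sigma(\phi).
\end{equation}

Let $n_I$ and $m_I$ be the cell counts.
In the posterior, $\pi$ is Dirichlet with parameters $1/N+n_I+m_I$.
Independently, each $P^I$ is a Dirichlet process whose base measure is increased by the current observations in $I$.
A Dirichlet process $\tilde H$ with mean $H$ and total mass $s$ satisfies
\begin{equation}\label{eq:dp}
\EE\tilde H\psi=H\psi,\qquad \Var(\tilde H\psi)\le H\psi^2/s .
\end{equation}
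Since $P(\phi-f)=0$, the error is $\tilde P(\phi-f)+(\tilde P-P)f$.

\emph{Within cells.}
All $n_I$ are at least $nh^d/4$, except with probability at most $Ne^{-nh^d/16}\le\alpha/2$.
Condition on the offsets, on such counts and on $\pi$.
Let $\sigma_I^2$ be the Lebesgue average of $(\phi-f)^2$ over $I$.
The variables $P^I(\phi-f)$ are independent.
By \eqref{eq:dp}, they have means $O(\sigma_I/n)$ and variances $O(\sigma_I^2/n_I)$.
Also $\EE\pi_I^2\lesssim h^{2d}$, given the offsets.
The second moment of $\tilde P(\phi-f)$ on this event is therefore $\lesssim n^{-1}\sum_Ih^d\sigma_I^2\lesssim R^2$.

\emph{Between cells.}
By \eqref{eq:dp} applied to $f-\int f$, the variable $\tilde Pf$ differs from $(nPf+mQf)/(n+m)$ by $O(\sigma(f)/\sqrt m)$ in root mean square.
It remains to bound $(P-Q)f$.
Let $V$ be the gradient of the solution of the Neumann problem on $\mathcal Z$ whose source is the difference of the two densities.
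A cosine expansion shows that $V$ has square-integrable derivatives, and Lemma~\ref{lem:ot}(a) gives $\|V\|_2\le2\rho$.
By the divergence theorem on each cell,
\[
|(P-Q)f|^2\le\Bigl(\sum_F|[f]_F|\int_F|V|\Bigr)^2\lesssim\Bigl(h^{d-1}\sum_F[f]_F^2\Bigr)\sum_F\int_F|V|^2 .
\]
Averaged over the offsets, the last sum is at most $d\|V\|_2^2/h$.
Hence \eqref{eq:step} gives $\EE|(P-Q)f|^2\lesssim nR^2\rho^2/h^2\lesssim R^2$.
Chebyshev's inequality and Theorem~\ref{thm:oracle} complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:weight}}\label{pf:weight}

The price of $P_n$ is $\lesssim G$, and it is $\lesssim1/r_0$ by \eqref{eq:noise} with $j=0$.
For the lower bound, let $\Theta=\min\{G,1/r_0\}$ and suppose that $\Gamma=o(\Theta)$.
Take $\delta=\epsilon=1/2$ and $N=h^{-d}$, with $h$ so small that $n^2/N\to0$ and every $(P_\theta,U)$ lies in $\mathcal M(\rho_0)$.
Under $\PP_1$, the error for $\psi_\theta$ is $-\hat w\kappa/4+o_P(1)$, while its margin is $O(\Gamma/\sqrt n)=o(1)$.
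Thus $\hat w\le1/2$ with probability at least $1-\alpha-o(1)$.
By Lemma~\ref{lem:hidden}, the same holds under $\PP_0$.

Now let $\phi$ be the first coordinate.
Then $R_{\rho_0}(\phi)\lesssim1/(\Theta\sqrt n)$, so its margin is $o(n^{-1/2})$.
Under $\PP_0$, when $\hat w\le1/2$, the absolute error is at least $\frac12|(P_n-U)\phi|-o_P(n^{-1/2})$, because $m/n\to\infty$.
By the central limit theorem, the error exceeds the margin with probability at least $1-\alpha-o(1)>\alpha$.
This is a contradiction. \qed

\end{document}
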